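\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Greedy Replies: A Short Proof that Dynamic Programming Finds
Pure-Strategy Equilibria in Pursuit-Evasion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pursuit-evasion games (PEGs) on graphs are a standard model of search and capture, and their exact solutions serve as opponents for training learned policies. Lu et al.\ (2025) give a queue-based dynamic programming (DP) algorithm for no-exit PEGs with simultaneous moves. They prove that it returns the Nash value and a pure-strategy Nash equilibrium whenever such an equilibrium exists. Their proof matches the DP table with the solution of the Bellman minimax equation through a two-way induction. This paper proves the same theorem without that equation or that induction. We let each policy of the assumed equilibrium play against a reply chosen greedily from the table. The resulting capture times form a chain of four inequalities that begins and ends with the table, so all four are equalities. Both the value and the equilibrium follow. The proof relies on no outside theorem, and it also shows that the hypothesis can be checked from the table.
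\end{abstract}

\section{Introduction}

Many tasks in robotics and security ask a team of agents to catch a target that is trying to escape, and pursuit-evasion games (PEGs) on graphs are a common model for them \cite{chung}. When the two sides take turns, optimal capture times can be computed by labeling states backward from the capture states \cite{hahn,kehagias}. When they move simultaneously, optimal play may require randomization \cite{konstantinidis}. For the simultaneous case, Lu et al.\ \cite{epg} propose a dynamic programming (DP) algorithm that fills a table $D$ using a single queue. Their main theorem \cite[Theorem 1]{epg} says that if the game has a pure-strategy Nash equilibrium, then $D$ yields the Nash value and an equilibrium. This result justifies the oracle in their Equilibrium Policy Generalization framework.

The existing proof has two costs. First, it rests on the theory of discounted stochastic games \cite{shapley}. It starts from the Bellman minimax equation over mixed actions, and it ends by passing from optimal one-step actions to an equilibrium of the whole game. Second, it analyzes the queue and the Nash value together. Their level sets are matched by an induction in two directions, which depend on each other and each contain an argument by contradiction about the order of pops. The follow-up work \cite{r2ps} restates the equilibrium claim and refers to the same induction. Separately, it establishes a minimax recursion for $D$ in order to study a different game, in which the evader sees the pursuers' move.

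The hypothesis of the theorem already provides two pure policies that cannot be exploited. This suggests a question:

\textit{Can the theorem be proved just by playing against these two policies?}

We show that it can, with the following contributions:

\begin{itemize}
\item We prove the full theorem from the definition of Nash equilibrium, applied to one deviation for each player. A single chain of inequalities replaces the Bellman equation and the two-way induction.

\item We confine the analysis of the queue to the recursion of \cite{r2ps}, which does not involve the Nash value. We prove it in two short paragraphs, so nothing is assumed from \cite{epg} or \cite{r2ps}.

\item As a by-product, we obtain a condition on $D$ that is necessary and sufficient for a pure-strategy equilibrium to exist.
\end{itemize}

\section{Preliminaries}

\subsection{Graph-Based Pursuit-Evasion Game}

We use the no-exit model of \cite{epg}.

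\textbf{States and actions.}\ \ \ Let $G=\langle\mathcal V,E\rangle$ be a finite undirected graph. A state $s=(p,e)\in\mathcal V^m\times\mathcal V$ lists the positions of $m$ pursuers and one evader. Let $N(v)$ consist of the node $v$ and the nodes adjacent to it, and let $N(p)=N(p_1)\times\cdots\times N(p_m)$. Neighborhoods are symmetric: $x\in N(y)$ if and only if $y\in N(x)$. At $s$, the pursuers choose $a\in N(p)$, the evader simultaneously chooses $b\in N(e)$, and the next state is $(a,b)$. Whenever $s$ is fixed, $a$ and $b$ range over these legal actions.

\textbf{Capture time and payoff.}\ \ \ An arbitrary function $f:\mathcal V^m\times\mathcal V\to\{0,1\}$ marks the terminal states by $f(s)=1$. A play $s_0,s_1,\ldots$ ends at its capture time $\tau=\min\{t:f(s_t)=1\}$, with $\tau=\infty$ if there is no such $t$. The pursuers maximize the payoff $\gamma^\tau$ and the evader minimizes it, where $\gamma\in(0,1)$. We set $\gamma^\infty=0$ and $1+\infty=\infty$.

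\subsection{Policies and Nash Equilibrium}

\textbf{Policies and values.}\ \ \ A policy assigns to each state a distribution over a player's legal actions. It is pure if each distribution is concentrated on one action. For a pursuer policy $\pi$ and an evader policy $\sigma$, let $V^{\pi,\sigma}(s)=\mathbb E[\gamma^\tau\mid s_0=s]$. If both policies are pure, then the capture time from $s$ is a deterministic quantity $\tau^{\pi,\sigma}(s)$, and $V^{\pi,\sigma}=\gamma^{\tau^{\pi,\sigma}}$.

\textbf{Nash equilibrium.}\ \ \ A pair $(\mu^*,\nu^*)$ is a Nash equilibrium if $V^{\pi,\nu^*}\le V^{\mu^*,\nu^*}\le V^{\mu^*,\sigma}$ at all states and for all $\pi,\sigma$. The Nash value is $V^*=V^{\mu^*,\nu^*}$. It does not depend on the equilibrium, since any two equilibria satisfy $V^{\mu_1,\nu_1}\le V^{\mu_1,\nu_2}\le V^{\mu_2,\nu_2}$. As $\gamma^\tau$ is strictly decreasing in $\tau$, a pure-strategy equilibrium satisfies
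\begin{equation}
\label{nash}
\tau^{\mu^*,\sigma}\le\tau^{\mu^*,\nu^*}\le\tau^{\pi,\nu^*}
\qquad\text{for all pure }\pi,\sigma .
\end{equation}

\section{Equilibrium Verification by Greedy Replies}

Section \ref{sec:dp} recalls the algorithm and states the theorem. Section \ref{sec:replies} presents the argument, and Section \ref{sec:test} draws a consequence from it. Complete proofs are in Appendix \ref{app}.

\subsection{Dynamic Programming for No-Exit PEGs}
\label{sec:dp}

Algorithm \ref{alg} is the algorithm of \cite{epg} in our notation.\footnote{In \cite{epg}, the test in line \ref{test} is written in terms of edges, and the proof there applies it to every legal move of the evader, including staying put. We use the same reading, which is necessary. On a single edge $uv$ with $f(p,e)=1$ exactly when $e=u$, an evader at $v$ can stay forever, yet a test that ignored this move would give $D(p,v)=1$.} The for loops may run in any order, and ties may be broken arbitrarily. Outside the pseudocode, $D$ denotes the final table.

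\begin{algorithm}[ht]
\caption{DP for no-exit PEGs \cite{epg}}
\label{alg}
\DontPrintSemicolon
\KwIn{graph $G$, number of pursuers $m$, termination function $f$}
Set $D\gets0$ on terminal states and $D\gets\infty$ elsewhere\;
Put all terminal states in a first-in first-out queue $\mathcal Q$\;
\While{$\mathcal Q$ is nonempty}{
  Pop $(a,b)$ from the front of $\mathcal Q$\;
  \For{$e\in N(b)$ such that no $b'\in N(e)$ has $D(a,b')>D(a,b)$\label{test}}{
    \For{$p\in N(a)$ such that $D(p,e)=\infty$}{
      Set $D(p,e)\gets1+D(a,b)$ and append $(p,e)$ to $\mathcal Q$\;
    }
  }
}
\For{every state $s=(p,e)$}{
  Choose $\mu(s)\in\argmin_{a\in N(p)}\max_{b\in N(e)}D(a,b)$\;
  Choose $\nu(s)\in\argmax_{b\in N(e)}\min_{a\in N(p)}D(a,b)$\;
}
\KwOut{table $D$ and pure policies $\mu,\nu$}
\end{algorithm}

\begin{theorem}[Optimality of the DP policies; Theorem 1 of \cite{epg}]
\label{main}
Suppose that the no-exit PEG has a pure-strategy Nash equilibrium. Then $V^*(s)=\gamma^{D(s)}$ at every state $s$, and the pair $(\mu,\nu)$ returned by Algorithm \ref{alg} is a Nash equilibrium.
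\end{theorem}

\subsection{Playing against the Assumed Equilibrium}
\label{sec:replies}

We use two facts about $D$, neither of which requires an equilibrium. For the first, arrange the entries of the successors of a state in a matrix with rows $a$ and columns $b$. Line \ref{test} selects the row maxima, and the queue delivers the smallest of them first.

\begin{lemma}[Recursion for the table]
\label{recursion}
Algorithm \ref{alg} terminates, and $D(s)=1+\min_a\max_bD(a,b)$ at every non-terminal state $s$.
\end{lemma}

This identity is Lemma 1 of \cite{r2ps}, whose proof also reads the test as a maximization. We give a direct proof in Appendix \ref{app:recursion}.

For the second fact, call a step from $s$ to $s'$ \emph{fast} if $D(s)\ge1+D(s')$, and \emph{slow} if $D(s)\le1+D(s')$. A step may be both.

\begin{lemma}[Capture time bounds]
\label{time}
If every step of a play from $s_0$ is fast, then $\tau\le D(s_0)$. If every step is slow, then $\tau\ge D(s_0)$.
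\end{lemma}

The proof just chains the inequalities (Appendix \ref{app:time}). This is the usual way to certify a labeling in turn-based pursuit; see \cite[Proposition 3.6]{kehagias} and \cite[Theorems 2 and 3]{r2ps}.

To reach the simultaneous game, we use the fact that a pure policy can be answered as if its move were announced. This idea goes back to the minorant and majorant games of von Neumann and Morgenstern \cite{vnm}, and a pursuer who foresees the evader's move also appears in \cite{konstantinidis}. Given a pure-strategy equilibrium $(\mu^*,\nu^*)$, define the \emph{greedy replies}
\begin{equation}
\label{replies}
\alpha(s)\in\argmin_aD(a,\nu^*(s)),\qquad
\beta(s)\in\argmax_bD(\mu^*(s),b).
\end{equation}
Both depend only on the current state, so they are pure policies of the simultaneous game. By Lemma \ref{recursion}, the pair $(\alpha,\nu^*)$ takes only fast steps and the pair $(\mu^*,\beta)$ takes only slow steps. Lemma \ref{time} and (\ref{nash}) then give
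\[
D\le\tau^{\mu^*,\beta}\le\tau^{\mu^*,\nu^*}\le\tau^{\alpha,\nu^*}\le D .
\]
The equality $\tau^{\mu^*,\nu^*}=D$ is the formula for the value. The equality $\tau^{\alpha,\nu^*}=D$ shows that the evader always has an action that makes the step slow whatever the pursuers do, and $\nu$ picks such an action. Appendix \ref{app:main} writes this out.

\subsection{Existence of a Pure-Strategy Equilibrium}
\label{sec:test}

The same argument shows how to check the hypothesis of Theorem \ref{main} after running the algorithm (Appendix \ref{app:test}).

\begin{corollary}[Existence test]
\label{cor}
A pure-strategy Nash equilibrium exists if and only if $\max_b\min_aD(a,b)=\min_a\max_bD(a,b)$ at every non-terminal state. In particular, its existence does not depend on $\gamma$.
\end{corollary}

All our arguments allow $D(s)=\infty$. Contrary to a side remark in \cite{epg}, this case can occur under the hypothesis of Theorem \ref{main}. Take one pursuer on a $6$-cycle, with capture at distance at most $1$. From any non-terminal state, the evader survives forever by always choosing the node opposite the pursuer's current position. This policy forms an equilibrium with any pure pursuer policy, so $V^*=0$ and $D=\infty$ at all non-terminal states.

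\section{Conclusion}

This paper gives an elementary proof of the equilibrium theorem of \cite{epg}. The queue is used only to obtain a recursion, and the equilibrium hypothesis is used only against two greedy replies. The only inductive reasoning left is the ordering property of a breadth-first queue and the chaining of inequalities along a play. We have not revisited the running-time estimate of \cite{epg}, which is separate from the theorem. Like the original result, ours does not determine the Nash value of games that fail the test in Corollary \ref{cor}.

\appendix

\section{Omitted Proofs}
\label{app}

\subsection{Proof of Lemma \ref{recursion}}
\label{app:recursion}

\begin{proof}
A state enters the queue exactly when its entry becomes finite, and a finite entry never changes. So the algorithm terminates, and the popped states are those with $D<\infty$. They are popped in nondecreasing order of $D$, because the queue starts with entries $0$, and while states with entry $k$ are popped, only states with entry $k+1$ are appended. Hence, from the moment a state with entry $k$ is popped, an entry can change only from $\infty$ to another value above $k$. The test in line \ref{test} therefore has the same outcome as it would have on the final table.

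Fix a non-terminal $s=(p,e)$, and consider the matrix of final entries $D(a,b)$ with rows $a\in N(p)$ and columns $b\in N(e)$. Neighborhoods are symmetric. So, as long as the entry of $s$ is unset, popping $(a,b)$ sets it exactly when $(a,b)$ is a cell of this matrix that is maximal in its row. The first such cell to be popped holds the smallest row maximum, and $D(s)$ is that number plus one. If no such cell is popped, then $D(s)$ and all row maxima are $\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{time}}
\label{app:time}

\begin{proof}
If every step is fast, then $D(s_0)\ge t+D(s_t)\ge t$ for every finite $t\le\tau$, so $D(s_0)\ge\tau$. If every step is slow, then either $\tau=\infty$ or $D(s_0)\le\tau+D(s_\tau)=\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\label{app:main}

\begin{proof}
Let $(\mu^*,\nu^*)$ be a pure-strategy Nash equilibrium, and let $\alpha,\beta$ be the greedy replies (\ref{replies}). At every non-terminal $s$, Lemma \ref{recursion} gives
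\[
1+\min_aD(a,\nu^*(s))\;\le\;D(s)\;\le\;1+\max_bD(\mu^*(s),b).
\]
The left inequality says that the steps of $(\alpha,\nu^*)$ are fast, and the right one says that the steps of $(\mu^*,\beta)$ are slow. Thus, at all states,
\[
D\le\tau^{\mu^*,\beta}\le\tau^{\mu^*,\nu^*}\le\tau^{\alpha,\nu^*}\le D,
\]
where the outer inequalities are Lemma \ref{time} and the inner ones are (\ref{nash}). Equality holds throughout, and in particular $V^*=\gamma^{D}$.

At a non-terminal $s$, taking one step gives $\tau^{\alpha,\nu^*}(s)=1+\tau^{\alpha,\nu^*}(\alpha(s),\nu^*(s))$. Since $\tau^{\alpha,\nu^*}=D$, this reads $D(s)=1+\min_aD(a,\nu^*(s))$. The action $\nu(s)$ maximizes $\min_aD(a,\cdot)$, so
\begin{equation}
\label{evader}
D(s)\le1+\min_aD(a,\nu(s)).
\end{equation}

By (\ref{evader}), every step in which the evader follows $\nu$ is slow. By Lemma \ref{recursion} and the choice of $\mu$, we have $D(s)=1+\max_bD(\mu(s),b)$, so every step in which the pursuers follow $\mu$ is fast. Applying Lemma \ref{time} to each play and taking expectations, we obtain
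\[
V^{\pi,\nu}\le\gamma^{D}\le V^{\mu,\sigma}
\]
for all policies $\pi,\sigma$, pure or not. The choice $(\pi,\sigma)=(\mu,\nu)$ gives $V^{\mu,\nu}=\gamma^D$, so these are the equilibrium inequalities for $(\mu,\nu)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\label{app:test}

\begin{proof}
We always have $\min_aD(a,\nu(s))=\max_b\min_aD(a,b)\le\min_a\max_bD(a,b)$. By Lemma \ref{recursion}, the stated equality at $s$ is therefore equivalent to (\ref{evader}). Appendix \ref{app:main} derives (\ref{evader}) at every non-terminal state from a pure-strategy equilibrium. Conversely, its last paragraph uses only (\ref{evader}) and the two lemmas to show that the pure pair $(\mu,\nu)$ is an equilibrium. Finally, Algorithm \ref{alg} does not use $\gamma$.
\end{proof}

\end{document}
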